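# The Limits of Causal Information Splitting: Finite Samples, Forests and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal information splitting (CIS) filters an ambiguous proxy by predicting a good proxy from it, once for each value of the label. Its guarantee needs these predictions to be exact, even for labels that an input almost never carries. We ask what any method can achieve from a finite labeled sample of the two proxies. We consider finite alphabets and separable proxies, assume no lower bound on overlap, and measure context sensitivity to the bad mechanism. Already with two labels, the gain guaranteed by CIS cannot be learned uniformly over models. A smaller target remains: the information that the good proxy has about the label, given the stable component. For sufficiently large fixed alphabets, this target is uniformly learnable if and only if the graph of labels that the stable component may confuse is a forest. On a cycle, vanishing sensitivity can force vanishing relevance at every sample size. On a forest, which includes all binary tasks, a new randomized feature reaches the target at a polynomial rate.

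## 1 Introduction

A proxy measurement often mixes information that survives a distribution shift with information that does not. Mazaheri et al. (2023) showed how to separate the two without observing either source. Their method, causal information splitting (CIS), uses a proxy $V_G$ that is known to be good. For each label $y$, it predicts $V_G$ from the ambiguous proxy $V_A$ within the population $Y=y$. When $V_A$ is separable, these predictions add no sensitivity to the bad mechanism, and under an explicit condition they improve relevance.

**Counterfactual Predictions.** The label is unknown at test time, so each predictor is also run on inputs from the other classes. These are the inputs on which it has had the least training. If an unstable part of $V_A$ nearly rules out a label, the sample may contain no example that pairs this input with that label. Any default answer can then expose the unstable part.

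The CIS guarantee concerns exact predictors. Its authors propose auxiliary training tasks as a substitute, and support the substitution by intuition and experiment. We determine how much of the guarantee can be recovered from data, by this or any other method.

**Contributions.** Our results concern separable models on finite alphabets, learners that sample $(Y,V_G,V_A)$, and sensitivity to the bad mechanism. The probability of a label given an input may be arbitrarily small.

First, the CIS guarantee cannot be learned uniformly, even with two labels and full support (Theorem 2). For every learner and sample size, there is a model in which exact CIS gains half a bit while the learner must either become sensitive or gain almost nothing.

This suggests a smaller target, which gives up the information that the stable component has about $Y$ on its own. Our main result (Theorem 1) says that this target is uniformly learnable exactly when the stable component confuses labels along a forest. The negative half uses a **twisted cycle**, and needs only three labels, a binary $V_G$ and 36 values of $V_A$. The positive half uses an **exchange step**, which fills in missing counterfactuals so that the effect of the unstable component cancels. To our knowledge, this is the first finite-sample guarantee for a form of CIS.

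## 2 Related Work

The closest work is Theorem 2 of Mazaheri et al. (2023), which builds on node splitting (Subbaswamy and Saria, 2018).

Lin et al. (2022) and Puli et al. (2024) prove that stable features cannot be identified from inputs and labels alone. They construct models with the same observed law but different stable features, and we use that strategy too. In our setting, however, the good proxy supplies the missing knowledge and the population problem has a solution. The obstruction is statistical, and it depends on a graph of labels. Makar et al. (2022) give finite-sample guarantees when the nuisance is annotated. Zhou et al. (2026) give minimax rates and a conditional computational barrier when several environments are observed. We have neither resource.

Two of our ideas come from elsewhere. Gluing distributions along a tree, and obstructing the gluing with a twisted cycle, are classical in the marginal problem (Vorob'ev, 1962) and in contextuality (Abramsky and Brandenburger, 2011). Cancelling an unknown factor by swapping with an auxiliary draw is in the spirit of the exchange algorithm of Murray et al. (2006).

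## 3 Background

**General Notation.** We write $\mathcal H$ for entropy, $\mathcal I(\cdot:\cdot)$ for mutual information, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. We abbreviate the good proxy to $S=V_G$, the ambiguous proxy to $A=V_A$, and the bad mechanism to $M=M_B$. There are $K$ labels, at most $d$ values of $S$, and at most $N$ values of $A$.

**Separable Proxies.** The CIS diagram is $M_G\to U_G\to Y\to U_B\leftarrow M$. The proxy $S$ and a stable component $G$ are children of $U_G$. An unstable component $B$ is a child of $U_B$. We allow arbitrary channels on these edges. A **separable model** is therefore a law with

$$(S,G)\perp(M,B)\mid Y,\qquad M\perp Y,\qquad A=T(G,B),$$

where $T$ is an unknown injection. Every such law fits the diagram, with $U_G=(Y,S,G)$ and $U_B=B$.

Put $P_y(a)=\Pr(A=a,Y=y)$, $P_y(g)=\Pr(G=g,Y=y)$ and $q_y(b)=\Pr(B=b\mid Y=y)$. For $a=T(g,b)$,

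$$P_y(a)=P_y(g)\,q_y(b).\tag{1}$$

**Isolation Functions.** Up to relabeling, the isolation function for label $y$ is

$$F_y(a)=\Pr(S=\cdot\mid A=a,Y=y).$$

We set $F_y(a)=\bot$ when $P_y(a)=0$. Otherwise it equals $F_y(g):=\Pr(S=\cdot\mid G=g,Y=y)$.

Suppose that $B$ has full support under every label that occurs. Then $F=(F_y(A))_y$ is a function of $G$, so $\mathcal I(Y:M\mid S,F)=0$. Also $\mathcal H(S\mid F,Y)=\mathcal H(S\mid G,Y)$, which gives

$$\mathcal I(Y:S,F)\ \ge\ \mathcal I(Y:S\mid F)\ \ge\ \mathcal I(Y:S\mid G).\tag{2}$$

The middle term equals $\mathcal I(Y:S)+\mathcal I(F:S\mid Y)-\mathcal I(F:S)$. It is the relevance guaranteed by the proof of the CIS theorem.

## 4 Setting

A **learner** receives $n$ independent samples of $(Y,S,A)$. It returns a possibly randomized map from $(S,A)$ to a finite-valued feature $X$. We evaluate the relevance $\mathcal I(Y:X)$ and the context sensitivity $\mathcal I(Y:M\mid X)$ on a fresh example, with the returned map held fixed. The expectation $\mathbb E$ is over training.

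An oracle that observes $G$ has relevance $\mathcal I(Y:G)+\mathcal I(Y:S\mid G)$. Theorem 2 will show that the first term cannot be secured, so we aim for the second. The **risk** of a learner is

$$\mathbb E\Big[\mathcal I(Y:M\mid X)+\big(\mathcal I(Y:S\mid G)-\mathcal I(Y:X)\big)_+\Big].$$

**Definition 1 (Confusion graph).** Distinct labels $y,z$ are adjacent in the confusion graph if $P_y(g)P_z(g)>0$ for some $g$. A **$\Gamma$-model** is a separable model whose confusion graph is contained in $\Gamma$, and in which $B$ has full support under every label that occurs.

For example, a stable measurement that only confuses neighboring income brackets gives a path. By (2), exact CIS has zero risk in every $\Gamma$-model. Let $\mathcal R_n(\Gamma)$ be the minimax risk over $\Gamma$-models with alphabet bounds $d,N$.

**Theorem 1 (Forests and cycles).** *Fix a graph $\Gamma$ on $K$ labels, $d\ge2$ and $N\ge4K^2$.*

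1. *If $\Gamma$ is a forest, then $\mathcal R_n(\Gamma)=O(n^{-c/N})$. Here $c>0$ is absolute, and the implied constant depends only on $K,d,N$.*
2. *If $\Gamma$ contains a cycle, then $\mathcal R_n(\Gamma)\ge10^{-4}K^{-6}$ for every $n$.*

With no restriction on the confusion graph, the target is thus learnable for two labels and not for three. All proofs are in Appendix B.

## 5 Features That Cannot Be Learned

### 5.1 Hiding the Source of Certainty

In both of our constructions, each component narrows the label down to a set, called its **pattern**. When the two patterns together reveal the label, the learner will be unable to tell which component was responsible.

Let $Y$ be uniform on $\{0,\dots,L-1\}$. Call $\{0,1\},\dots,\{L-2,L-1\}$ the **plain edges**. For $L\ge3$, the **twisted edge** $\{L-1,0\}$ closes the cycle. The constructions are specified by the following table.

| | Stable patterns $\mathcal E_y$ | Unstable patterns $\mathcal B_y$ | $\tau(E,y)=1$ exactly when |
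|---|---|---|---|
| $L=2$ | $\{0,1\}$ and $\{y\}$ | $\{0,1\}$ and $\{y\}$ | $E$ is a singleton and $y=1$ |
| $L\ge3$ | the two edges at $y$ | the two edges at $y$, and $\{y\}$ | $E$ is twisted and $y=0$ |

In all other cases $\tau=0$. Given $Y=y$, draw $E$ uniformly from $\mathcal E_y$, and draw an independent fair bit $W$. Let $M=(M_y)_y$ have independent coordinates, with $M_y$ uniform on $\mathcal B_y$. Set

$$G=(E,W),\qquad S=W\oplus\tau(E,Y),\qquad B=M_Y.$$

For each $y$, there are three pairs $(E,B)$ with $E\cap B=\{y\}$ if $L=2$, and four if $L\ge3$. Index them by $i\in\Theta$, where $\Theta=\mathbb Z_3$ or $\mathbb Z_4$ respectively. For $\theta\in\Theta$, define the injection

$$T_\theta(E,W,B)=\begin{cases}\big(y,\ i+\theta,\ W\oplus\tau(E,y)\big)&\text{if }E\cap B=\{y\},\\ (E,B,W)&\text{otherwise,}\end{cases}$$

where the two cases use disjoint sets of symbols.

The indexed pairs are equally likely given $Y=y$, and on them the last coordinate of $A$ is the fair bit $S$. Hence the law of $(Y,S,A)$ does not depend on $\theta$. Drawing $\theta$ uniformly gives the **averaged model**.

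**Lemma 1 (Safety forces irrelevance).** *In the averaged model, every randomized function $X$ of $(S,A)$ satisfies*

$$\mathcal I(Y:X)\le34L^2\sqrt{\mathcal I(Y:M\mid X)}.$$

Roughly, a safe feature must behave the same way on inputs that reveal $y$ and on inputs that leave an edge at $y$ open. An input that leaves a plain edge open says nothing about which endpoint is correct. The plain edges connect all labels, so the feature has the same law under every label.

To obtain full support, we replace $B$ by a uniformly random pattern with probability $\eta$. For $L=2$ we do the same to $E$, independently and before generating $S$. Exact CIS uses these rare events, but a sample of size $n\ll1/\eta$ is unlikely to contain one.

### 5.2 Two Labels

**Theorem 2 (The full gain cannot be learned).** *For every $n$, every $\epsilon>0$ and every learner, there is a separable model with $K=d=2$ and $N=18$ such that:*

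- *$G$ and $B$ have full support under both labels;*
- *$\mathcal I(Y:S)=0$ and $\mathcal I(Y:S\mid F)\ge\frac12\log2$;*
- *$\mathbb E\,\mathcal I(Y:X)\le136\sqrt{\mathbb E\,\mathcal I(Y:M\mid X)}+\epsilon$.*

The gain in this example comes from values of $G$ that nearly reveal the label by themselves. Our smaller target gives up that kind of gain.

### 5.3 Cycles

**Theorem 3 (A cycle can destroy all relevance).** *For every $L\ge3$, every $n$, every $\epsilon>0$ and every learner, there is a $\Gamma$-model for the $L$-cycle, with $d=2$ and $N=4L^2$, such that $\mathcal I(Y:S)=0$, $\mathcal I(Y:S\mid G)=(\log2)/L$, and*

$$\mathbb E\,\mathcal I(Y:X)\le34L^2\sqrt{\mathbb E\,\mathcal I(Y:M\mid X)}+\epsilon .$$

*This holds even if the learner is told the law of $(Y,S,G,B,M)$ and a list of four candidates for $T$.*

Here the gain is visible in the data. When both patterns are the twisted edge, the learner can read off $Y$ from $S\oplus W$. It cannot use this knowledge safely.

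Independent copies make the loss as large as possible, up to a constant factor.

**Corollary 1 (Many labels).** *For the complete graph on $K=3^k$ labels, with $d=2^k$ and $N=36^k$, the minimax risk is $\Theta(\log K)$, uniformly in $n$.*

## 6 Learning on Forests

Suppose now that the confusion graph is a forest. Each value of $G$, and hence each value of $A$, is then compatible with at most two labels. We describe the feature using population quantities. The learner substitutes empirical frequencies, and does not need to know the forest.

### 6.1 Exchange Steps

For a pair of labels $e=\{y,z\}$, define the **strengths**

$$m_e(a)=P_y(a)P_z(a),\qquad m_e(g)=P_y(g)P_z(g),\qquad m_e(b)=q_y(b)q_z(b).$$

They lie in $[0,1]$, and $m_e(a)=m_e(g)m_e(b)$ by (1). Each $a$ and each $g$ has positive strength on at most one pair.

We can estimate both $F_y(a)$ and $F_z(a)$ when $m_e(a)$ is not too small. Applying a threshold to $m_e(a)$ would expose $B$, however. We instead apply the threshold to the product of two strengths, one of which belongs to a random reference input.

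Round each $F_y(a)$ to a **class** $f_y(a)$, as specified below, and round $F_y(g)$ to $f_y(g)$ in the same way. Fix a threshold $t>0$.

**Definition 2 (Exchange step).** A step from $y$ to $z$ along $e$ takes a class $f$ and an **offer** $(m,f')$. Its reference set is

$$\{a':\ m_e(a')\ge t,\ f_y(a')=f\}.$$

If this set is empty, the step returns $\bot$. Otherwise it draws $A'$ from the set with probability proportional to $P_y$. It returns $f'$ if $m\cdot m_e(A')\ge t$, and $f_z(A')$ if not.

A step with $m=0$ ignores the offer. We call it an **imputation**.

### 6.2 Overall Procedure

For $0<\delta\le1/8$, put

$$p=\frac{\delta}{KdN},\qquad \mu=\frac{p^2}{4},\qquad J=\min\Big\{N+1,\ \big\lceil2\delta^{-1}\log(1/\mu)\big\rceil\Big\}.$$

The first three steps are performed once, during training.

1. Draw $u$ uniformly from $[0,\delta/d]$. Define classes by rounding each coordinate of $F_y$ down to the grid $u+(\delta/d)\mathbb Z$.
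2. Draw $\lambda$ uniformly from $[1,2]$ and put $t_i=\lambda\mu^i$. Call $e$ **live** if some $a$ has $m_e(a)\ge t_1$. The live edges form a forest.
3. Choose $j\in\{3,\dots,J+2\}$ and set $t=t_j$. If $J=N+1$, take the first $j$ for which no strength $m_e(a)$ lies in $[t_j,t_{j-1})$. One exists because at most $N$ strengths are positive. Otherwise choose $j$ uniformly.
4. Given an input $a$ and a root label $r$, define the vector $Z=\mathrm{Run}(a,r)$ as follows. Set $Z_r=f_r(a)$ and move outward along live edges. A step from $y$ to $z$ takes the class $Z_y$ and produces $Z_z$. Steps leaving the root use the offer $(m_e(a),f_z(a))$, and later steps are imputations. Labels that are not reached receive $\bot$.
5. Output $X=(S,\mathrm{Run}(A,r(A)))$, where $r(a)$ maximizes $P_y(a)$ over $y$.

As in CIS, we append to $S$ a function of $A$ alone, although ours is randomized. On inputs absent from the sample, the learner may append anything.

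### 6.3 Analysis

For the analysis, define $\mathrm{Run}(g,r)$ by using $m_e(g)$ and $f_y(g)$ in step 4, with the same reference sets. We first suppose that the root is the true label.

**Lemma 2 (Exchange is exact).** *Fix a label $y$, a class $f$ of positive probability under $y$, and numbers $\beta_e\in[0,1]$. Draw $G$ conditionally on $Y=y$ and $f_y(G)=f$. Run step 4 from root $y$, with the classes of $G$ and with strengths $\beta_em_e(G)$. The law of the output does not depend on $(\beta_e)$.*

The unstable component enters the run only through $\beta_e=m_e(B)$, so its effect cancels. Next we show that the true root is rarely needed. Call a root rule **admissible** if $P_{r(a)}(a)\ge\max_yP_y(a)-p/2$ for every $a$. Let $C$ be the component of the live forest that contains $Y$, and let $r'(g,C)$ maximize $P_y(g)$ over $y\in C$.

**Lemma 3 (The root rarely matters).** *For any admissible $r$, the vector $\mathrm{Run}(A,r(A))$ can be coupled with $\mathrm{Run}(A,Y)$ so that they differ with probability at most $3\delta$, averaged over $j$. The same holds for $\mathrm{Run}(G,r'(G,C))$ and $\mathrm{Run}(G,Y)$.*

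**Lemma 4 (Estimation).** *Let $n\ge(2/p)^{8J+18}$. With probability at least $1-2\delta$ over the sample, $u$ and $\lambda$, the following hold. The empirical root rule $\hat r$ is admissible. The empirical and population procedures choose $j$ in the same way. For every $j$ and every $a$ with $\max_yP_y(a)\ge p$, the empirical run is within total variation $\delta$ of $\mathrm{Run}(a,\hat r(a))$.*

**Theorem 4 (Learning without overlap).** *In every separable model whose confusion graph is a forest, the empirical procedure has risk at most $40\,\delta\log(Kd/\delta)$, provided that*

$$n\ \ge\ (2KdN/\delta)^{8J+18}.$$

For fixed alphabets, this sample size is polynomial in $1/\delta$. For fixed $\delta$, it is quasi-polynomial in the alphabet sizes. It does not depend on how nearly either component determines the label.

## 7 Discussion

Separability makes exact CIS safe, but it does not make CIS learnable. With finite data, some counterfactuals must be filled in. On a forest this can be done consistently. On a cycle, consistency can leave no information at all.

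**Relaxation of Assumptions.** Our lower bounds use label probabilities that shrink with $n$. They rule out uniform guarantees, and do not rule out convergence in a fixed model. They also restrict the learner to the two proxies used by CIS. An informative proxy for $U_B$, or additional environments, could change the answer.

Theorem 4 controls sensitivity to the bad mechanism under the training law of the stable variables. It makes no claim about $M_G$, which the CIS theorem treats using its dropout model. We have not optimized the constants or the rate. It remains open whether forests can be learned with a sample size polynomial in $K,d,N$ and $1/\delta$ simultaneously.

## Appendix A: Information Theory Preliminaries

Let $U$ take $k$ values, and consider two laws of $(U,V)$ within total variation $\epsilon\le1-1/k$. Alhejji and Smith (2020) show that the two values of $\mathcal H(U\mid V)$ differ by at most $\epsilon\log(k-1)+h(\epsilon)$, where $h$ is binary entropy. Consequently, for $k\le Kd$ and any $\epsilon\le1$, they differ by at most

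$$\varphi(\epsilon):=\epsilon\big(1+\log(Kd/\epsilon)\big).\tag{3}$$

The function $\varphi$ is increasing and concave on $[0,1]$, and does not depend on the alphabet of $V$. Perturbing the law of $(Y,M,X)$ by $\epsilon$, with the law of $Y$ fixed, therefore changes relevance by at most $\varphi(\epsilon)$ and sensitivity by at most $2\varphi(\epsilon)$.

We also use Pinsker's inequality with Jensen's inequality, in the form

$$\sum_{x,y}\Pr(x,y)\,\big\|\Pr(M\mid x,y)-\Pr(M\mid x)\big\|_1\le\sqrt{2\,\mathcal I(Y:M\mid X)}.\tag{4}$$

## Appendix B: Deferred Proofs

### B.1 Proof of Lemma 1

Write $\sigma=\mathcal I(Y:M\mid X)$, and let $\hat Y(x)$ maximize $\Pr(y\mid x)$. Let $Q_y^b$ be the law of $\hat Y(X)$ given $Y=y$ and $M_y=b$. Let $Q_y$ be its average over $b\in\mathcal B_y$, and put

$$D_y=\sum_{b\in\mathcal B_y}\mathrm{TV}(Q_y^b,Q_y),\qquad \ell=|\mathcal B_y|\le3.$$

*Small sensitivity makes $D_y$ small.* Given $Y=y'\ne y$, the coordinate $M_y$ is uniform and independent of $X$. Hence

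$$\Pr(M_y=b\mid x,y)-\Pr(M_y=b\mid x)=\big(1-\Pr(y\mid x)\big)\big(\Pr(M_y=b\mid x,y)-1/\ell\big).$$

If $\hat Y(x)\ne y$, the first factor on the right is at least $1/2$. Also, the total variation distance between two laws is at most the sum of their absolute differences outside any one point. Therefore

$$\begin{aligned}\frac{D_y}{L\ell}&\le\sum_{x:\hat Y(x)\ne y}\Pr(x,y)\sum_b\big|\Pr(M_y=b\mid x,y)-1/\ell\big|\\&\le2\sum_x\Pr(x,y)\,\big\|\Pr(M\mid x,y)-\Pr(M\mid x)\big\|_1.\end{aligned}$$

Summing over $y$ and using (4) gives $\sum_yD_y\le6L\sqrt{2\sigma}$.

*Plain edges link the labels.* Condition on $Y=y$ and on any pair $(E,B)$ with $E\cap B=\{y\}$. In the averaged model, $S$ is a fair bit and $A=(y,i,S)$, with $i$ uniform and independent of $S$. This law is the same for all such pairs, so it induces the law $Q_y^{\{y\}}$ on $\hat Y$.

Next let $e$ be a plain edge and condition on $E=B=e$. Then $S=W$ and $A=(e,e,W)$. This induces a law $R_e$ on $\hat Y$ that is the same for both endpoints of $e$.

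Given $Y=y\in e$ and $B=e$, we have $E=e$ with probability $1/2$, and $E\cap B=\{y\}$ otherwise. Thus

$$Q_y^e=\tfrac12R_e+\tfrac12Q_y^{\{y\}}.$$

It follows that $\mathrm{TV}(R_e,Q_y)\le2\,\mathrm{TV}(Q_y^e,Q_y)+\mathrm{TV}(Q_y^{\{y\}},Q_y)\le2D_y$. Following the path of plain edges, every label $z$ satisfies

$$\mathrm{TV}(Q_z,Q_0)\le4\sum_yD_y\le34L\sqrt\sigma.$$

*Conclusion.* We obtain $L\Pr(\hat Y=Y)=\sum_yQ_y(y)\le1+34L^2\sqrt\sigma$. Jensen's inequality gives $\mathcal H(Y\mid X)\ge-\log\Pr(\hat Y=Y)$. Hence

$$\mathcal I(Y:X)\le\log\big(1+34L^2\sqrt\sigma\big)\le34L^2\sqrt\sigma.\qquad\square$$

### B.2 Proof of Theorems 2 and 3

First take $\eta=0$. The law of the sample, and hence that of the returned map, does not depend on $\theta$. Fix a returned map. The law of $(Y,X)$ does not depend on $\theta$ either, so in the averaged model

$$\mathcal I(Y:M\mid X)\le\mathcal I(Y:M,\theta\mid X)=\mathcal I(Y:M\mid X,\theta).\tag{5}$$

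The right side is the average sensitivity of the individual models. Apply Lemma 1, take expectations over training, and use concavity of the square root. The value of $\theta$ with the largest expected sensitivity then satisfies

$$\mathbb E\,\mathcal I(Y:X)\le34L^2\sqrt{\mathbb E\,\mathcal I(Y:M\mid X)}.$$

Adding noise changes the law of one example by at most $2\eta$, and that of the sample by at most $2n\eta$. Relevance and sensitivity are bounded by $\log L$, and (3) applies uniformly over maps. For some $\eta>0$ depending only on $n,\epsilon,L$, the inequality therefore holds with an extra $\epsilon$ on the right. Since $\eta$ does not depend on the learner, we may reveal it, together with the whole construction except $\theta$.

It remains to compute the stated quantities. In both constructions, $S$ is a fair bit independent of $Y$.

For $L=2$, the component $G$ has six values and $B$ has three. With noise, both have full support under both labels. The isolation function $F_y$ is the point mass at $W\oplus\tau(E,y)$. So $F$ records exactly $W$ and whether $E$ is a singleton, and it is independent of $Y$. When $E$ is a singleton, $S\oplus W=Y$, and otherwise $S=W$. A singleton has probability at least $1/2$, so $\mathcal I(Y:S\mid F)\ge\frac12\log2$.

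For $L\ge3$, each of $G$ and $B$ has $2L$ values, and the confusion graph is the cycle. On a plain edge, $G$ determines $S$. The twisted edge has probability $1/L$. On it, $Y$ is uniform on two labels given $G$, and $S\oplus W$ determines $Y$. Hence $\mathcal I(Y:S\mid G)=(\log2)/L$. $\square$

### B.3 Proof of Corollary 1

A constant feature has risk at most $\log K$. For the lower bound, take $k$ independent copies of the triangle, each with its own $\theta$. Superscripts denote copies. The target is $k(\log2)/3$.

In the averaged model with $\eta=0$, put $X^i=(X,Y^1,\dots,Y^{i-1})$. This is a randomized function of $(S^i,A^i)$, with the other copies supplying the randomness. The chain rule gives

$$\mathcal I(Y:X)=\sum_i\mathcal I(Y^i:X^i),\qquad \mathcal I(Y:M\mid X)\ge\sum_i\mathcal I(Y^i:M^i\mid X^i).$$

Lemma 1 and Cauchy–Schwarz yield $\mathcal I(Y:X)\le306\sqrt{k\,\mathcal I(Y:M\mid X)}$. Apply (5) and add noise as in B.2. In some model, either the expected relevance is at most half the target, or the expected sensitivity is $\Omega(k)$. In both cases the risk is $\Omega(k)$. $\square$

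### B.4 Proof of Lemma 2

Consider one step from the root, along $e=\{y,z\}$. If the reference set is empty, the result is always $\bot$. Otherwise, let $\psi$ be any function of the result. The difference between its expectation and its expectation under imputation is a positive multiple of

$$\sum_{g,g',b'}P_y(g)P_y(g')q_y(b')\ \mathbf 1\big[\beta_em_e(g)m_e(g')m_e(b')\ge t\big]\ \big(\psi(f_z(g))-\psi(f_z(g'))\big).$$

Here $g$ and $g'$ range over the values with class $f$ at $y$, and $T(g',b')$ is the reference input. We need not impose the reference condition $m_e(g')m_e(b')\ge t$ separately. The indicator implies it, because $\beta_em_e(g)\le1$.

Interchanging $g$ and $g'$ negates the summand, so the sum is zero. Thus, if $\nu_{e,g}$ is the law of the step given $G=g$ and $\pi_e$ is the imputation law, then $\nu_{e,G}$ averages to $\pi_e$.

Given $g$, the steps leaving the root are independent. At most one has positive strength, so $\nu_{e,g}=\pi_e$ for all but at most one $e$. Their joint law is therefore

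$$\bigotimes_e\pi_e+\sum_e(\nu_{e,g}-\pi_e)\otimes\bigotimes_{e'\ne e}\pi_{e'}.$$

Averaging over $g$ leaves $\bigotimes_e\pi_e$. All later steps are imputations, which do not involve $(\beta_e)$. $\square$

### B.5 Proof of Lemma 3

The pairs $(a,y)$ with $P_y(a)<p$ have total probability at most $KNp\le\delta$. The same holds for pairs $(g,y)$, since $G$ has at most $N$ values. Consider any other pair for which the chosen root $z$ differs from $y$, and put $e=\{y,z\}$.

For an input $a$, admissibility gives $P_z(a)\ge p/2$. So $m_e(a)\ge2\mu\ge t_1$, and $e$ is live. Put $a^*=a$.

For an input $g$, we have $m_e(g)\ge p^2=4\mu$, so $e$ belongs to the confusion forest. Its endpoints lie in the same live component, so $e$ is live. Some $b$ therefore has $m_e(b)\ge\mu$. Put $a^*=T(g,b)$, which has strength at least $4\mu^2\ge t_2$.

In both cases the input has strength at least $\mu$. Moreover, $a^*$ has the same classes as the input at $y$ and $z$, and $m_e(a^*)\ge t_2$.

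Let $w_i$ be the $P_y$-mass of the symbols $a'$ with $f_y(a')=f_y(a^*)$ and $m_e(a')\ge t_i$. Since $P_y(a^*)\ge m_e(a^*)$,

$$\mu^2\le w_2\le w_3\le\dots\le1.$$

The step from $y$ to $z$ accepts its offer whenever $m_e(A')\ge t_{j-1}$, because $\mu t_{j-1}=t_j$. Its rejection probability is thus at most

$$1-w_{j-1}/w_j\le\log(w_j/w_{j-1}).$$

This is zero if no strength lies in $[t_j,t_{j-1})$. If $j$ is uniform, the average telescopes and is at most $2\log(1/\mu)/J\le\delta$. The same argument applies to the step from $z$ to $y$.

If both steps accept, the two runs agree at $y$ and $z$. The input has zero strength on every other edge. In both runs, all remaining steps are therefore imputations directed away from $e$, and they can share their randomness. The total probability of disagreement is at most $3\delta$. $\square$

### B.6 Proof of Lemma 4

Put $t_*=\mu^{J+2}$. This is at most every threshold, and $t_*\le p^8/256$ because $J\ge2$. Let $\xi$ be the $\ell_1$ error of the empirical law of $(Y,S,A)$. Since $\mathbb E\xi\le\sqrt{KdN/n}$, Markov's inequality gives $\xi\le t_*^2$ with probability at least $1-\delta$. Fix such a sample. The rule $\hat r$ is admissible because $2\xi\le p/2$.

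*Comparisons.* Zero strengths are estimated as zero. Every other strength, and every product of two strengths, is estimated within $4\xi$. Its comparison with a given $t_i$ is therefore wrong with probability at most $4\xi/t_*\le4t_*$ over $\lambda$. There are at most $(N+N^2)(J+2)\le8N^3$ such comparisons. All are correct except with probability $32N^3t_*\le\delta/2$.

*Classes.* If $P_y(a)\ge t_*$, each coordinate of $F_y(a)$ is estimated within $2\xi/t_*\le2t_*$. A grid point separates the coordinate from its estimate with probability at most $2t_*d/\delta$ over $u$. All these classes are correct except with probability $2KNd^2t_*/\delta\le\delta/2$.

Suppose that all these comparisons and classes are correct. Then the two procedures have the same live edges, the same rule for $j$, the same reference sets and the same acceptance decisions. They also use the same classes, because every class they use has $P_y(a)\ge t_*$. For reference inputs and accepted offers, this follows from a strength of at least $t$. At the root, it follows from $P_{\hat r(a)}(a)\ge p/2$.

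Only the sampling weights differ. A nonempty reference set has mass at least $t_*$, so each draw changes by at most $\xi/t_*\le t_*$ in total variation. There are fewer than $K$ draws, and $Kt_*\le\delta$. $\square$

### B.7 Proof of Theorem 4

Fix the sample and $u,\lambda,j$. Write $\hat Z$ for the learned vector, and put

$$Z^A=\mathrm{Run}(A,Y),\qquad Z^G=\mathrm{Run}(G,Y),\qquad Z'=\mathrm{Run}(G,r'(G,C)).$$

For each label $y$ and class $f$, choose one distribution $F_y(g)$ in that class. Draw $S^*$ from the distribution chosen for $(Y,f_Y(G))$, using fresh randomness. Distributions in one class are within $\ell_1$ distance $\delta$. Replacing $S$ by $S^*$ thus changes its joint law with all the other variables by at most $\delta/2$.

*Sensitivity.* Given $Y=y$, $M$ and $B=b$, the variable $G$ has law $\Pr(\cdot\mid y)$, and the strengths of $A$ are $m_e(b)m_e(G)$. The coordinate $Z^A_Y$ equals $f_Y(G)$. Lemma 2 and $M\perp Y$ now give

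$$M\perp(Y,S^*,Z^A),\qquad (Y,S^*,Z^A)\overset{\text{law}}{=}(Y,S^*,Z^G).\tag{6}$$

Let $\epsilon_1$ be the distance between the laws of $(Y,M,S,\hat Z)$ and $(Y,M,S^*,Z^A)$. Its expectation has five contributions:

- $2\delta$ for the failure event in Lemma 4;
- $\delta$ for inputs with $\max_yP_y(a)<p$;
- $\delta$ for the empirical draws;
- $3\delta$ for the root, by Lemma 3;
- $\delta/2$ for replacing $S$.

Hence $\mathbb E\epsilon_1\le8\delta$. By (3) and (6), the sensitivity of $X=(S,\hat Z)$ is at most $2\varphi(\epsilon_1)$. Its relevance is at least $\mathcal I(Y:S^*,Z^G)-\varphi(\epsilon_1)$.

*Relevance.* Let $\epsilon_2$ be the probability that $Z^G\ne Z'$ under the coupling of Lemma 3, so that $\mathbb E\epsilon_2\le3\delta$. The vector $Z'$ is a randomized function of $(G,C)$. Therefore

$$\mathcal H(S^*\mid Z^G)\ge\mathcal H(S^*\mid Z')-\varphi(\epsilon_2)\ge\mathcal H(S^*\mid G,C)-\varphi(\epsilon_2).$$

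Also $\mathcal H(S^*\mid Z^G,Y)=\mathcal H(S^*\mid G,Y)$, since both equal $\mathcal H(S^*\mid Y,f_Y(G))$. Finally, $C$ is a function of $Y$. It is also a function of $Z^G$, because some coordinate of $Z^G$ differs from $\bot$ and every such coordinate lies in $C$. These facts give

$$\begin{aligned}\mathcal I(Y:S^*,Z^G)&\ge\mathcal H(C)+\mathcal I(Y:S^*\mid Z^G)\\&\ge\mathcal H(C\mid G)+\mathcal I(Y:S^*\mid G,C)-\varphi(\epsilon_2)\\&=\mathcal I(Y:S^*,C\mid G)-\varphi(\epsilon_2)\\&\ge\mathcal I(Y:S\mid G)-\varphi(\delta/2)-\varphi(\epsilon_2).\end{aligned}$$

By concavity of $\varphi$, the risk is at most

$$3\varphi(8\delta)+\varphi(3\delta)+\varphi(\delta/2)\le5\varphi(8\delta)\le40\,\delta\log(Kd/\delta).\qquad\square$$

### B.8 Proof of Theorem 1

For a forest and large $n$, apply Theorem 4 with $\delta=2KdN\,n^{-1/(8N+26)}$. The sample size condition holds because $J\le N+1$, and the risk is $O(n^{-c/N})$.

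If $\Gamma$ contains a cycle of length $L\le K$, apply Theorem 3 on that cycle and give the other labels probability zero. Put $\gamma=(\log2)/L$ and take $\epsilon=\gamma/4$. If the expected sensitivity is at least $(\gamma/(68L^2))^2$, then the risk is at least $10^{-4}L^{-6}$. Otherwise the expected relevance is at most $3\gamma/4$, so the risk is at least $\gamma/4$. Both bounds are at least $10^{-4}K^{-6}$. $\square$
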